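\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bphi}{\boldsymbol{\phi}}

\begin{document}

\title{The Limits of Residual-Based Tests of Linear IV Models: A Sharp Power Bound in Terms of First-Stage Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

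\begin{abstract}
Goff, K\'edagni, and Wu (2024) test the linear instrumental variable (IV) model by estimating it once and checking whether the residuals have mean zero given the instrument. We determine how far this approach can be improved. Consider any test that uses only the residuals, the instrument, and the sample means and covariances of the data, and that keeps level $\alpha$ when the first stage may be nonlinear. Let $F$ be the first-stage concentration parameter and $R^2$ the share of the error variance due to the violation. As $F$ and the sample size $n$ grow, no such test can guarantee power above $\min\{1,\alpha/\Pp(\chi^2_1\ge c)\}$ against violations with $FR^2\ge c$, even if the errors are normal and the shape of the violation is known. Under moment and series conditions, the bound is sharp when the number $K$ of series terms satisfies $K(F+K)=o(n)$. The effective sample size is then $F$ rather than $n$, whereas a test that returns to the regressor has power tending to one. The results extend to two-stage least squares with several regressors. For normal models with $K\to\infty$ equally likely instrument values and $K\log^3K=o(n)$, we also find the exact limiting worst-case size of the plug-in supremum test. It equals $\alpha$ if and only if $F\log K/n\to\infty$.
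\end{abstract}

{\footnotesize \textbf{Keywords}: IV, specification tests, residuals, plug-in estimation, first-stage strength, power bounds.}

\section{Introduction}

The linear instrumental variable (IV) model asserts that the error term has mean zero at every value of the instrument. When the instrument takes three or more values, the data can contradict this assertion. Goff, K\'edagni, and Wu (2024, henceforth GKW) propose a convenient check. They estimate the model by IV and pass the residuals to the intersection bounds test of Chernozhukov, Lee, and Rosen (2013). They make no adjustment for the first step, because the IV estimator converges faster than the nonparametric regression in the second step. The second step can therefore be run with existing software, and it never looks at the regressor.

In this paper, we ask how much could be gained by improving that second step. We allow any statistic and any critical value computed from the residuals and the instrument. We also give the test the sample means and covariances of all variables, so that it can use the usual regression output, including the first-stage $F$ statistic. We call such a test \emph{residual-based}. As in GKW, the null hypothesis does not require the first stage to be linear.

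Our main result is a power bound for this class. Let $F$ be the first-stage concentration parameter, and let $R^2$ be the share of the error variance that is due to the violation. The power of a classical overidentification test is governed by $nR^2$. We show that, as $n,F\to\infty$, the power that a residual-based test of level $\alpha$ can guarantee against violations with $FR^2\ge c$ is at most
\begin{equation}\label{eq:main}
\min\left\{1,\ \frac{\alpha}{\Pp(\chi^2_1\ge c)}\right\},
\end{equation}
however large $n$ is relative to $F$. The bound holds for bounded instruments, discrete or continuous, and already for alternatives with normal errors and a linear first stage. It is sharp under moment and series conditions when $K(F+K)=o(n)$, where $K$ is the number of series terms. In that regime, the threshold for reliable detection at the 5\% level is $FR^2=3.84$, and a test based on the sample analog of $FR^2$ reaches it.

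The mechanism is that the residuals contain the estimation error multiplied by the regressor. If the first stage has a nonlinear component, the residuals display that component with a random amplitude of order $F^{-1/2}$. We show that nothing a residual-based test observes can separate this pattern from a true violation with a normally distributed amplitude. The size of the test is therefore asymptotically at least its average power.

We then turn to the supremum test of GKW itself. In normal models with $K\to\infty$ equally likely instrument values and $K\log^3K=o(n)$, its worst-case size (without inequality selection) tends to $\alpha+(1-\alpha)\Pp(\chi^2_1>\kappa)$, where $\kappa=\lim 2F\log K/n$. In these models the plug-in step is thus harmless when $F$ is proportional to $n$, in line with the argument of GKW, but there is only a logarithmic margin. No residual-based test that detects the same peaked violations has limiting size below $\Pp(\chi^2_1>\kappa)$.

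It is well known that estimation can change the null distribution of a residual statistic. For IV models, the closest earlier work is Pagan and Hall (1983), Newey (1985), and Pesaran and Taylor (1999), who derive corrections for particular statistics and conditions under which none is needed. For smoothing-based tests, the effect vanishes under a fixed, strongly identified distribution (Zheng, 1996; Delgado, Dom\'inguez, and Lavergne, 2006). Jun and Pinkse (2009) and Antoine and Lavergne (2026) obtain tests that are robust to weak identification by minimizing their statistics over the coefficients, and Scheidegger, Londschien, and B\"uhlmann (2025) use the regressor to correct a residual prediction statistic. These three procedures are outside our class, and our bound shows what is lost by staying inside it. Dieterle and Snell (2016) document nonlinear first stages in applied work.

Existing minimax bounds for specification tests, such as those of Guerre and Lavergne (2002) and Breunig and Chen (2024), concern tests that use all the data, and they measure the cost of not knowing the shape of the violation. Ours persists when the shape is known. To our knowledge, no power bound for the class of residual-based tests was previously available. The method of comparing a mixture of null distributions with a mixture of alternatives is classical (Kraft, 1955).

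Section \ref{sec:bound} states the bound, shows that it is sharp, and extends it to several regressors. Section \ref{sec:size} gives the size of the supremum test. Section \ref{sec:solution} shows how a test that uses the regressor avoids the bound, and Section \ref{sec:summary} concludes. Proofs are in the appendices.

\section{Power Bounds for Residual-Based Tests}\label{sec:bound}

\subsection{Simple Linear IV Model}

We start with a scalar regressor $X$ and a scalar instrument $Z$. For a distribution $P$ of $(Y,X,Z)$ with $\Cov(X,Z)\neq0$, write
\[
Y=\beta_0+\beta_1X+U,\qquad \beta_1=\frac{\Cov(Y,Z)}{\Cov(X,Z)},\qquad \E[U]=0 .
\]
The null hypothesis is $\E[U\mid Z]=0$, which is the sharp testable implication in Proposition 1 of GKW. Let $\hat U_i=Y_i-\hat\beta_0-\hat\beta_1X_i$ be the IV residuals in a sample of size $n$, and let $\alpha\in(0,1)$. A possibly randomized test $\psi_n\in[0,1]$ is \emph{residual-based} if it is a function of
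\[
\mathcal D_n=\Big((Z_i,\hat U_i)_{i\le n},\ \text{the sample mean and covariance matrix of }(Y,X,Z)\Big).
\]
Such a test may use the OLS and IV estimates, the heteroskedasticity-robust IV standard error, and the conventional first-stage $F$ and Anderson--Rubin statistics. Throughout, $\varepsilon$ and $V$ denote standard normal variables that are independent of each other and of $Z$.

The idea is easiest to see for tests that, like that of GKW, use only $(Z_i,\hat U_i)_{i\le n}$. For the moment, treat the $Z_i$ as fixed. Let $\phi$ be a function such that $Z_i$ and $\phi(Z_i)$ have sample means zero, sample variances one, and sample covariance zero. Fix $\pi\neq0$, put $F=n\pi^2$, and compare
\begin{align}
Y&=s\varepsilon, & X&=\pi Z+\phi(Z)/s, & s&\ge1, \label{eq:null0}\\
Y&=t\phi(Z)+\varepsilon, & X&=\pi Z+V, & t&\in\mathbb R. \label{eq:alt0}
\end{align}
The models in \eqref{eq:null0} satisfy the null hypothesis and have concentration parameter at least $F$. The models in \eqref{eq:alt0} have concentration parameter $F$, and the violation accounts for a share $R^2=t^2/(1+t^2)$ of the error variance.

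\begin{proposition}\label{prop:finite}
Suppose that a test depends only on $(Z_i,\hat U_i)_{i\le n}$ and rejects with probability at most $\alpha$ under every model in \eqref{eq:null0}. Then its power under \eqref{eq:alt0}, averaged over $t\sim N(0,1/F)$, is at most $\alpha$. In particular, for $r\in(0,1)$, the infimum of its power over $R^2\ge r$ is at most $\alpha/\Pp\big(\chi^2_1\ge Fr/(1-r)\big)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

Table \ref{tab:bound} evaluates this bound, which does not involve $n$. When $F=30$, for instance, no such test can guarantee more than 24\% power against violations that account for at least 5\% of the error variance.

\begin{table}[ht]
\centering
\caption{Upper bound on guaranteed power at the 5\% level}\label{tab:bound}
\begin{tabular}{l|cccc}
\toprule
 & $R^2\ge0.001$ & $R^2\ge0.01$ & $R^2\ge0.05$ & $R^2\ge0.10$\\
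\midrule
$F=10$ & 0.05 & 0.07 & 0.11 & 0.17\\
$F=30$ & 0.06 & 0.09 & 0.24 & 0.74\\
$F=100$ & 0.07 & 0.16 & 1 & 1\\
$F=1000$ & 0.16 & 1 & 1 & 1\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Computed from Proposition \ref{prop:finite}, capped at one and rounded.}
\end{table}

Proposition \ref{prop:finite} leaves several ways out. The regression output distinguishes \eqref{eq:null0} from \eqref{eq:alt0}, the regressor in \eqref{eq:null0} is a deterministic function of the instrument, and the level is imposed conditionally on the instrument. We now close all three. From here on, the sample is i.i.d., and the distribution of $Z$ may depend on $n$.

\begin{assumption}[Instrument]\label{ass:Z}
$\E[Z]=0$, $\Var(Z)=1$, and $|Z|\le B$ for a fixed constant $B$.
\end{assumption}

Let $W$ be the residual from the linear projection of $X$ on $(1,Z,U)$, and let $\Sigma=\Var(W)$. Let $\Omega=\E[U^2Z^2]/\{n\Cov(X,Z)^2\}$ be the usual approximate variance of $\hat\beta_1$. We measure first-stage strength by
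\[
F(P)=\frac{\Var(U)}{\Sigma\,\Omega}.
\]
Under homoskedasticity, $F(P)=n\Cov(X,Z)^2/\Sigma$. This is the concentration parameter with the structural error partialled out of the first-stage error, as in Guggenberger, Kleibergen, and Mavroeidis (2019).

Let $\phi$ be any function, possibly depending on $n$, such that
\begin{equation}\label{eq:phi}
\E[\phi(Z)]=0,\qquad \E[Z\phi(Z)]=0,\qquad \Phi\equiv\E[\phi(Z)^2]\le1,\qquad \E|\phi(Z)|^4=o(n).
\end{equation}
For a sequence $F_n$ and a parameter $\vartheta=(\beta_0,\beta_1,\sigma,a,\rho,A,C)$ with $\sigma>0$, $A>0$, and $C\neq0$, define
\begin{align}
P^0_{\vartheta}:\quad&
\left\{\begin{aligned}
Y&=\beta_0+\beta_1X+\sigma\varepsilon,\\
X&=a+\rho\varepsilon+A\big\{\sqrt{F_n/n}\,CZ+\phi(Z)+(1-\Phi)^{1/2}V\big\},
\end{aligned}\right.\label{eq:null}\\[4pt]
P^1_{\vartheta,t}:\quad&
\left\{\begin{aligned}
Y&=\beta_0+\beta_1X+\sigma\{\varepsilon+t\phi(Z)\},\\
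X&=a+\rho\varepsilon+A\big\{\sqrt{F_n/n}\,CZ+V\big\}.
\end{aligned}\right.\label{eq:alt}
\end{align}
The instrument is valid under $P^0_\vartheta$, and $F(P^0_\vartheta)=F_nC^2$. Under $P^1_{\vartheta,t}$, the first stage is linear, and the violation accounts for a share $R^2=\Phi t^2/(1+\Phi t^2)$ of the error variance.

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{ass:Z} and \eqref{eq:phi} hold and that $F_n\to\infty$ at any rate.
\begin{enumerate}
\item[(a)] Draw $\vartheta$ from any fixed Lebesgue density and, given $\vartheta$, draw $t\sim N(0,1/(F_nC^2))$. The total variation distance between the unconditional distributions of $\mathcal D_n$ under sampling from $P^0_\vartheta$ and from $P^1_{\vartheta,t}$ tends to zero.
\item[(b)] Let $\Theta$ be any nonempty open set of parameters. If $\psi_n$ is residual-based and $\limsup_n\sup_{\vartheta\in\Theta}\E_{P^0_\vartheta}[\psi_n]\le\alpha$, then for every $c>0$,
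\[
\limsup_{n\to\infty}\ \inf_{\vartheta\in\Theta,\ F_nC^2t^2\ge c}\ \E_{P^1_{\vartheta,t}}[\psi_n]\ \le\ \frac{\alpha}{\Pp(\chi^2_1\ge c)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
The test may know $\phi$, and $\Theta$ may be an arbitrarily small neighborhood of any parameter value. Under $P^0_\vartheta$, the error is normal and independent of the instrument. Hence the bound also applies when homoskedasticity is added to the null hypothesis, as GKW propose, or when full independence is added.
\end{remark}

\begin{remark}
The first stage need not be close to deterministic. The number $\Phi$ is the share of $\Var(W)$ that is due to nonlinearity, and the violations that $P^0_\vartheta$ imitates have $R^2$ of order $\Phi/F(P^0_\vartheta)$. The reciprocal $F(P^0_\vartheta)/\Phi$ equals $n$ times the ratio of the variances of the linear and nonlinear parts of $\E[X\mid Z]$.
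\end{remark}

\subsection{Testing Procedure}\label{sec:procedure}

We now show that the bound is sharp, without assuming normality or homoskedasticity. Let $\mathcal S_n$ be a $K_n$-dimensional space of functions of $Z$, and let $\operatorname{Proj}_n$ denote population least squares projection on it.

\begin{assumption}[Series terms]\label{ass:series}
$\mathcal S_n$ contains $1$ and $Z$, and $\sup_zf(z)^2\le BK_n\E[f(Z)^2]$ for all $f\in\mathcal S_n$. It also contains a function that is orthogonal to $(1,Z)$, has variance one, and has fourth moment at most $B$.
\end{assumption}

\noindent For a fixed instrument with finitely many values, at least three, we can take $\mathcal S_n$ to be the space of all functions. For an instrument whose density on an interval is bounded and bounded away from zero, we can take piecewise linear functions on two or more equal bins. We measure a violation by
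\[
R^2(P)=\min_{b}\frac{\Var\big(\operatorname{Proj}_n[Y-bX]\big)}{\Var(U)} .
\]
If the first stage is linear and $\E[U\mid Z]\in\mathcal S_n$, this is $\Var(\E[U\mid Z])/\Var(U)$, as above. Let $\tilde X$ be the residual from the linear projection of $X$ on $(1,Z)$.

\begin{assumption}[Moments]\label{ass:mom}
$\Var(U)>0$, $\Sigma>0$, $\E[U^4]\le\bar B\Var(U)^2$, $\E|\Sigma^{-1/2}\tilde X|^4\le\bar B$, and $\E[U^2Z^2]\ge\Var(U)/\bar B$, where $\bar B$ is a fixed, sufficiently large constant.
\end{assumption}

Fix $\eta\in(0,1]$. Among the distributions that have the given law of $Z$ and satisfy Assumption \ref{ass:mom}, define
\begin{align*}
\mathcal N_n&=\big\{P:\ \E[U\mid Z]=0,\ \ F(P)\ge F_n,\ \ \Var(\E[W\mid Z])\le\eta\Sigma\big\},\\
\mathcal A_n(c)&=\big\{P:\ F(P)R^2(P)\ge c,\ \ F_n\le F(P)\le2F_n\big\}.
\end{align*}
When $\eta=1$, the last restriction in $\mathcal N_n$ holds automatically. A smaller $\eta$ expresses prior knowledge that limits the nonlinearity of the first stage. A test has asymptotic level $\alpha$ if $\limsup_n\sup_{P\in\mathcal N_n}\E_P[\psi_n]\le\alpha$.

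Let $\hat\sigma^2$ be the mean square of the IV residuals, and let $\hat R^2$ be the $R^2$ from their regression on the series terms. Let $\hat\Omega$ be the squared heteroskedasticity-robust standard error of $\hat\beta_1$, and let $\hat\Sigma$ be the residual variance from the regression of $X$ on $(1,Z,\hat U)$. Put $\hat F=\hat\sigma^2/(\hat\Sigma\hat\Omega)$. All of these are functions of $\mathcal D_n$. Choose $d_n>0$ with $nd_n^2/K_n\to\infty$ and $F_nd_n^2\to0$, and reject when
\begin{equation}\label{eq:test}
\hat F\,(\hat R-d_n)_+^2\ \ge\ \eta\,\chi^2_{1,1-\alpha},
\end{equation}
where $\chi^2_{1,1-\alpha}$ is the $1-\alpha$ quantile of $\chi_1^2$. The term $d_n$ absorbs the ordinary sampling noise in $\hat R$.

\begin{theorem}\label{thm:sharp}
Suppose that Assumptions \ref{ass:Z} and \ref{ass:series} hold, $F_n\to\infty$, and $K_n(F_n+K_n)=o(n)$. For every $c>0$,
\[
\sup_{(\psi_n)}\ \liminf_{n\to\infty}\ \inf_{P\in\mathcal A_n(c)}\E_P[\psi_n]=\min\left\{1,\ \frac{\alpha}{\Pp(\eta\chi^2_1\ge c)}\right\},
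\]
where the supremum is over residual-based tests with asymptotic level $\alpha$. The test \eqref{eq:test} has asymptotic level $\alpha$, and its power tends to one uniformly over $\mathcal A_n(c)$ whenever $c>\eta\chi^2_{1,1-\alpha}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\subsection{Extension to Multiple Regressors and Instruments}\label{sec:multi}

Now let $X\in\mathbb R^p$ and $Z\in\mathbb R^q$, with $q\ge p$ fixed, and let $\hat U_i$ be the two-stage least squares residuals. The vector $Z$ may consist of several transformations of one instrument. Suppose that $\Pi=\Cov(Z,X)$ has rank $p$, and write $\Pi^+=(\Pi'\Pi)^{-1}\Pi'$. We consider distributions with $Y=\beta_0+\beta_1'X+U$, $\E[U]=0$, and $\E[ZU]=0$. This is no restriction when $q=p$. When $q>p$, it confines attention to violations that leave the unconditional moment conditions intact.

The earlier definitions and assumptions are read in matrix form. Variances are covariance matrices, $\E[U^2Z^2]$ becomes $\E[U^2ZZ']$, and inequalities between matrices are in the semidefinite order. Assumption \ref{ass:series} now asks for $p$ orthonormal functions of the kind described. In \eqref{eq:phi}--\eqref{eq:alt}, the quantities $\phi$, $V$, $t$, $a$, and $\rho$ lie in $\mathbb R^p$, $A$ is symmetric positive definite, and $C$ is a $q\times p$ matrix of rank $p$. The products are $\beta_1'X$, $t'\phi(Z)$, and $C'Z$, and $\Phi=\E[\phi\phi']\le I$. Define
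\[
\Omega=\frac1n\Pi^+\E[U^2ZZ']\Pi^{+\prime},\qquad
\Gamma=\frac{\Sigma^{1/2}\Omega\Sigma^{1/2}}{\Var(U)},\qquad
F(P)=\frac1{\|\Gamma\|},
\]
where $\|\cdot\|$ is the operator norm. The matrix $\Gamma$ is an inverse concentration matrix. Let $\hat\Gamma=\hat\Sigma^{1/2}\hat\Omega\hat\Sigma^{1/2}/\hat\sigma^2$, where $\hat\Omega$ is the robust variance estimator. With probabilities taken only over $\xi\sim N(0,I_p)$, put
\[
\tau(P)=\Pp\big(\eta\,\xi'\Gamma\xi\ge R^2(P)\big),\qquad
\hat\tau=\Pp\big(\eta\,\xi'\hat\Gamma\xi\ge(\hat R-d_n)_+^2\big).
\]
Define $\mathcal A_n^\tau$ as $\mathcal A_n(c)$, with the condition $F(P)R^2(P)\ge c$ replaced by $\tau(P)\le\tau$.

\begin{theorem}\label{thm:multi}
In the setting of this subsection:
\begin{enumerate}
\item[(a)] Under the conditions of Theorem \ref{thm:lower}, its part (a) holds with $t\sim N\big(0,(F_nC'C)^{-1}\big)$.
\item[(b)] Under the conditions of Theorem \ref{thm:sharp}, for every $\tau\in(0,1)$,
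\[
\sup_{(\psi_n)}\ \liminf_{n\to\infty}\ \inf_{P\in\mathcal A_n^\tau}\E_P[\psi_n]=\min\{1,\alpha/\tau\},
\]
where the supremum is over residual-based tests with asymptotic level $\alpha$. The test that rejects when $\hat\tau\le\alpha$ has asymptotic level $\alpha$, and its power tends to one uniformly over $\mathcal A_n^\tau$ whenever $\tau<\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:lower} and \ref{app:sharp}.
\end{proof}

Adding a fixed list of terms such as $Z^2$ and $Z^3$ to the first stage therefore does not remove the bound. It continues to apply to violations that are orthogonal to the list.

\section{Size of the Plug-in Supremum Test}\label{sec:size}

We return to the scalar model and let $Z$ be uniform on $K$ points $z_1,\dots,z_K$. Let $n_\ell$, $\bar U_\ell$, and $\hat s_\ell$ be the count, mean, and standard deviation of the residuals with $Z_i=z_\ell$. With cell indicators as series terms, the test of GKW rejects when
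\begin{equation}\label{eq:sup}
\max_{\ell\le K}\ \sqrt{n_\ell}\,|\bar U_\ell|/\hat s_\ell\ >\ k_{1-\alpha},
\end{equation}
where $k_{1-\alpha}$ is the $1-\alpha$ quantile of the largest absolute value of $K$ independent standard normals. We omit adaptive inequality selection, which can only lower the critical value and so can only increase the size.

\begin{example}[Three instrument values]
Let $K=3$ with equally spaced points, and let $\phi$ take the values $(-1,2,-1)/\sqrt2$. Consider the valid model $Y=\varepsilon$, $X=\pi Z+\phi(Z)$, with $\pi$ fixed. The cell means of the residuals are $\phi(z_\ell)G_n/\sqrt n+o_p(n^{-1/2})$, where
\[
G_n=n^{-1/2}\sum_i\{\phi(Z_i)-Z_i/\pi\}\varepsilon_i\ \Rightarrow\ N(0,1+\pi^{-2}).
\]
The statistic in \eqref{eq:sup} is $\sqrt{2/3}\,|G_n|+o_p(1)$, and $k_{0.95}\approx2.39$. If the linear first stage explains 5\% of the variance of $X$, then $1+\pi^{-2}=20$, and the limiting rejection rate of the nominal 5\% test is about 51\%.
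\end{example}

The argument of GKW relies on a growing number of series terms, so it does not cover this example. The next result shows exactly how much a growing $K$ helps. Let $\mathcal G_n$ be the set of null models \eqref{eq:null} with $|C|\ge1$, $|\rho|\le BA$, and any $\phi$ orthogonal to $(1,Z)$ with $\Phi\le\eta$. Let $\phi^\star$ be the residual from the projection of $1\{Z=z_1\}$ on $(1,Z)$, scaled to have variance $\eta$. We say that a test \emph{detects peaks} if its power under $P^1_{\vartheta,t_n}$ with $\phi=\phi^\star$ tends to one for every $\vartheta$ and every $t_n\to0$ such that $\liminf_n nR^2/(2\log K)>1$.

\begin{theorem}\label{thm:size}
Suppose that Assumption \ref{ass:Z} holds, that $Z$ is uniform on $K=K_n\to\infty$ points with $K\log^3K=o(n)$, and that $F_n\to\infty$ with
\[
\kappa_n\equiv\frac{2F_n\log K}{\eta\,n}\ \to\ \kappa\in[0,\infty].
\]
\begin{enumerate}
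\item[(a)] The test \eqref{eq:sup} detects peaks. The supremum of its rejection probability over $\mathcal G_n$ tends to $\alpha+(1-\alpha)\Pp(\chi^2_1>\kappa)$.
\item[(b)] Every residual-based test that detects peaks satisfies
\[
\liminf_{n\to\infty}\sup_{P\in\mathcal G_n}\E_P[\psi_n]\ \ge\ \Pp(\chi^2_1>\kappa).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:size}.
\end{proof}

The limiting size is correct if and only if $F_n\log K/n\to\infty$, and it equals one if $F_n\log K/n\to0$. When $F_n$ is proportional to $n$, the distortion vanishes, but slowly. At $F_n/n=0.05$, $K=100$, $\eta=1$, and $\alpha=0.05$, the formula in part (a) gives 0.52. Part (b) shows that a better statistic cannot reduce the size below $\Pp(\chi^2_1>\kappa)$ without losing power against peaks.

\begin{remark}
In the linear IV simulations of GKW, the first stage is exactly linear and explains more than 90\% of the variance of $X$, so this distortion does not arise. Theorem \ref{thm:size} is a worst-case statement, and it does not imply that their empirical rejections are spurious.
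\end{remark}

\section{A Solution That Uses the Regressor}\label{sec:solution}

The alternatives in Theorem \ref{thm:sharp} are easy to detect with the full data. It suffices to minimize the statistic over nearby coefficients, following the ideas of Anderson and Rubin (1949), Sargan (1958), and Berger and Boos (1994). Let $\tilde R$ be the smallest root mean square of the fitted values from the regression of $(Y-b_0-b'X)/\hat\sigma$ on the series terms, over all $b_0$ and all $b$ with $(b-\hat\beta_1)'\hat\Sigma(b-\hat\beta_1)\le\hat\sigma^2$.

\begin{proposition}\label{prop:full}
Under the conditions of Theorem \ref{thm:sharp}, the test that rejects when $\tilde R>d_n$ has rejection probability tending to zero uniformly over $\mathcal N_n$. Its power tends to one uniformly over the distributions that satisfy Assumption \ref{ass:mom}, $F(P)\ge F_n$, and $R^2(P)\ge4d_n^2$. In particular, its power tends to one uniformly over $\mathcal A_n(c)$ for every $c>0$.
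\end{proposition}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

The whole loss in Theorem \ref{thm:sharp} thus comes from discarding the regressor after the first step. The grid search that GKW suggest for nonlinear models also recomputes the residuals at many coefficient values, so it is not subject to our bound.

\section{Summary and Discussion}\label{sec:summary}

We have bounded the power of every test of the linear IV model that uses only the residuals from one full-sample fit, the instrument, and the first two sample moments of the data. If the first stage is unrestricted under the null, the guaranteed power of such a test is asymptotically at most \eqref{eq:main}. Under our moment and series conditions, this bound is sharp when $K(F+K)=o(n)$. Unless the first stage is known to be nearly linear or explains a sizable share of the variance of the regressor, the second step of the test should therefore use the regressor.

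Two questions remain open. When $F$ is proportional to $n$, Theorem \ref{thm:lower} still applies, but we have not found the exact maximin power. We also have not treated nonlinear separable models.

\appendix

\section*{Appendices}

Bold symbols stack the $n$ observations in rows, $\hat u$ is the vector of residuals, and $\|v\|_n^2=v'v/n$. Let $S$ be the sample covariance matrix of $Z$, and let $\bZ_c$ be $\bZ$ with its columns centered. For a vector or matrix $v$ with $n$ rows, we write its least squares decomposition on $(\mathbf 1,\bZ)$ as
\[
v=\mathbf 1\,\iota(v)+\bZ\,\zeta(v)/\sqrt n+Mv .
\]
Thus $\iota(v)$ is the intercept, $\zeta(v)$ is $\sqrt n$ times the slope, and $M$ is the residual-maker matrix. Under Assumption \ref{ass:Z}, $S\to_pI$, and we work on the event that $S$ is invertible.

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

The IV residuals are orthogonal to $(\mathbf 1,\bZ)$, so $\hat u=M(\bY-\hat\beta_1\bX)$. Also, $M\bphi=\bphi$.

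Under \eqref{eq:alt0}, $\hat\beta_1=\bZ'\be/(n\pi+\bZ'\bV)$. Its distribution does not depend on $t$, and it is independent of $(M\be,M\bV)$. Hence $\hat u=t\bphi+M(\be-\hat\beta_1\bV)$ is distributed as $t\bphi+sM\be$, where $s=(1+\hat\beta_1^2)^{1/2}\ge1$ is independent of $M\be$. Let $\nu$ be the distribution of $s$.

Under \eqref{eq:null0}, $\hat\beta_1=s\bZ'\be/(n\pi)$, so
\[
\hat u=-\frac{\bZ'\be}{n\pi}\,\bphi+sM\be .
\]
The coefficient on $\bphi$ is $N(0,1/F)$ and is independent of $M\be$. The $\nu$-mixture of \eqref{eq:null0} and the $N(0,1/F)$-mixture of \eqref{eq:alt0} therefore give $\hat u$ the same distribution, which proves the first claim. The second follows because $R^2\ge r$ if and only if $Ft^2\ge Fr/(1-r)$, and $Ft^2\sim\chi^2_1$ under the mixture. \qed

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:multi}(a)}\label{app:lower}

We use a simple case of known results on the convergence of image measures in total variation (Alexandrova, Bogachev, and Pilipenko, 1999), and we include its proof.

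\begin{lemma}\label{lem:tv}
Let $\Xi$ have a Lebesgue density on an open set $\mathcal O\subset\mathbb R^d$. Let $T(x,w)\in\mathbb R^m$ be measurable, and continuously differentiable on an open set containing $\mathcal O\times\{w_\infty\}$. Suppose that the derivative of $T(\cdot,w_\infty)$ has rank $m$ on $\mathcal O$. If $N_n$ is independent of $\Xi$ and $w_n=w_n(N_n)\to_pw_\infty$, then the total variation distance between the distributions of $(T(\Xi,w_n),N_n)$ and $(T(\Xi,w_\infty),N_n)$ tends to zero.
\end{lemma}

\begin{proof}
By conditioning on $N_n$ and using bounded convergence, it suffices to treat a deterministic sequence $w_n\to w_\infty$. At each point of $\mathcal O$, we can append $d-m$ coordinates of $x$ to $T$ so that the resulting map $\bar T(\cdot,w_\infty)$ has an invertible derivative. By the inverse function theorem with parameters, the point has a neighborhood on which $\bar T(\cdot,w)$ is a diffeomorphism onto its image for all $w$ near $w_\infty$, and the inverse and its Jacobian are continuous in $w$.

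By $L^1$ approximation and a partition of unity, we may assume that the density of $\Xi$ is continuous and compactly supported in one such neighborhood. The change of variables formula shows that the density of $\bar T(\Xi,w_n)$ converges to that of $\bar T(\Xi,w_\infty)$ wherever the latter is positive. Scheff\'e's argument gives convergence in total variation. Dropping the appended coordinates cannot increase the distance.
\end{proof}

We prove Theorem \ref{thm:multi}(a), which contains Theorem \ref{thm:lower}(a). Index the null and alternative experiments by $j=0$ and $j=1$. It suffices to argue along subsequences on which $\Phi\to\Phi_\infty$. Put $\delta=F_n^{-1/2}$, $L_0=(I-\Phi)^{1/2}$, and $L_1=I$. Represent the random amplitude as $t=\delta C^+\xi_1$, with $\xi_1\sim N(0,I_q)$ independent of $\vartheta$. Then, in both experiments,
\[
\bY=\mathbf 1\beta_0+\bX\beta_1+\sigma\bU^\circ,\qquad
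\bX=\mathbf 1a'+\be\rho'+\big(\sqrt{F_n/n}\,\bZ C+\mathbf W^\circ\big)A,
\]
where $\bU^\circ=\be+j\bphi t$ and $\mathbf W^\circ=(1-j)\bphi+\bV L_j$. Given $\bZ$, the vector $\xi_0=S^{1/2}\zeta(\be)$ is $N(0,I_q)$. Hence $\Xi=(\vartheta,\xi_0,\xi_1)$ has a fixed Lebesgue density. The plan is to write $\mathcal D_n$ as a common function of noise and of a finite-dimensional statistic, and to apply Lemma \ref{lem:tv} to that statistic.

\medskip\noindent\emph{Step 1: The residuals.} We have
\begin{align*}
\zeta(\bX)&=\sqrt{F_n}\,C_1A,\quad\text{where}\quad C_1=C+\delta\{S^{-1/2}\xi_0\rho'A^{-1}+\zeta(\mathbf W^\circ)\},\\
\zeta(\bU^\circ)&=S^{-1/2}\xi_0+j\,\delta\zeta(\bphi)C^+\xi_1 .
\end{align*}
The two-stage least squares formula gives
\[
\hat\beta_1-\beta_1=\sigma\delta A^{-1}b,\qquad b=(C_1'SC_1)^{-1}C_1'S\,\zeta(\bU^\circ).
\]
Therefore $\zeta(\hat u)=\sigma\{\zeta(\bU^\circ)-C_1b\}$, and
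\[
M\hat u/\sigma=(M\be,M\bV)\,v+\delta M\bphi\,\{jC^+\xi_1-(1-j)b\},\qquad
v=\begin{pmatrix}1-\delta\rho'A^{-1}b\\-\delta L_jb\end{pmatrix}.
\]
Let $H(v)$ be the orthogonal matrix obtained by applying the Gram--Schmidt procedure to $v$ and the last $p$ coordinate vectors of $\mathbb R^{p+1}$. It is smooth in $v$ where the first entry of $v$ is nonzero, and we set it equal to $I$ elsewhere, an event whose probability tends to zero. Define $(M\be^*,M\bV^*)=(M\be,M\bV)H(v)$. The first column of $H(v)$ is $v/|v|$, so
\begin{equation}\label{eq:resid}
M\hat u=\sigma|v|\,\big(M\be^*+\delta M\bphi\,\hat h\big),\qquad
\hat h=\frac{jC^+\xi_1-(1-j)b}{|v|}.
\end{equation}

Given $\bZ$, the matrix $(M\be,M\bV)$ is independent of $(\Xi,\bar\varepsilon,(I-M)\bV)$, which determines $v$. Its distribution is also invariant under right multiplication by orthogonal matrices. Moreover, $\xi_0$ is independent of $\bar\varepsilon$ given $\bZ$. It follows that
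\[
N_n=\big(\bZ,\ \bar\varepsilon,\ (I-M)\bV,\ M\be^*,\ M\bV^*\big)
\]
is independent of $\Xi$ and has the same distribution for $j=0$ and $j=1$.

\medskip\noindent\emph{Step 2: A representation of $\mathcal D_n$.} Put $\check\sigma=\|M\hat u\|_n$, $e=M\hat u/\check\sigma$, and $\hat\nu=\zeta(\hat u)/\check\sigma$. Regress $\bX$ on $(\mathbf 1,\bZ,e)$. Let $\hat A^2$ be the residual covariance matrix, with $\hat A$ its symmetric square root, and write the fitted values as
\[
\mathbf 1\hat a'+\sqrt{F_n/n}\,\bZ\hat C\hat A+e\hat\rho' .
\]
Define $\hat\vartheta=(\hat\beta_0,\hat\beta_1,\check\sigma,\hat a,\hat\rho,\hat A,\hat C)$ and $\hat\xi=\hat C\hat h+\hat\nu$.

The normal equations of two-stage least squares state that $\hat C'S\hat\nu=0$. Hence $(\hat\xi,\hat C,S)$ determines $\hat h$ and $\hat\nu$. By \eqref{eq:resid}, $\hat h$ and $N_n$ determine $e$. The residuals have mean zero, so $\hat u=\check\sigma(e+\bZ_c\hat\nu/\sqrt n)$. Finally, the regression of $\bX$ and the identity $\bY=\mathbf 1\hat\beta_0+\bX\hat\beta_1+\hat u$ determine the sample means and covariances. Thus
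\begin{equation}\label{eq:Psi}
\mathcal D_n=\Psi_n(\hat\vartheta,\hat\xi,N_n)
\end{equation}
for a function $\Psi_n$ that does not depend on $j$.

\medskip\noindent\emph{Step 3: The limit of $(\hat\vartheta,\hat\xi)$.} Let $w_n$ collect the quantities
\[
\delta,\quad \bar Z/\sqrt n,\quad \bar\varepsilon,\quad \iota(\bV),\quad \iota(\bphi),\quad \delta\zeta(\bV),\quad \delta\zeta(\bphi),
\]
together with $L_0$, $S$, and the Gram matrix of $(M\be^*,M\bV^*,M\bphi)/\sqrt n$. This is a function of $N_n$. By Assumption \ref{ass:Z} and \eqref{eq:phi}, $\zeta(\bphi)=O_p(1)$, and all the displayed quantities tend to zero in probability. By Chebyshev's inequality and $\E|\phi|^4=o(n)$, the Gram matrix tends to $\operatorname{diag}(1,I,\Phi_\infty)$. So $w_n$ converges in probability to a constant $w_\infty$.

We claim that $(\hat\vartheta,\hat\xi)=T_j(\Xi,w_n)$, where $T_j$ does not depend on $n$ and is smooth near every point $(x,w_\infty)$. Step 1 gives such formulas for $C_1$, $b$, $v$, $\hat h$, $\hat\beta_1$, and $\zeta(\hat u)$. The columns of $M\hat u$ and of $M\bX=M\be\rho'+M\mathbf W^\circ A$ are linear combinations of the columns of $(M\be^*,M\bV^*,M\bphi)$ with smooth coefficients. This gives $\check\sigma$, $\hat\rho$, and $\hat A$, and then $\hat\nu$ and $\hat C=C_1A\hat A^{-1}$. The intercepts are
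\[
\hat a=a+\rho\,\iota(\be)+A\,\iota(\mathbf W^\circ)',\qquad
\hat\beta_0=\beta_0+\sigma\iota(\bU^\circ)-\hat a'(\hat\beta_1-\beta_1)+\bar Z'\zeta(\hat u)/\sqrt n,
\]
with $\iota(\be)=\bar\varepsilon-\bar Z'S^{-1/2}\xi_0/\sqrt n$.

At $w_\infty$, we have $C_1=C$, $b=C^+\xi_0$, $|v|=1$, $H(v)=I$, $\check\sigma=\sigma$, and
\[
\hat A^2=A\{(1-j)\Phi_\infty+L_j^2\}A=A^2 .
\]
All the inverses and square roots in the formulas are therefore taken at nonsingular arguments, which proves the claim. The same values give
\[
T_j(\Xi,w_\infty)=\Big(\vartheta,\ \ CC^+\{j\xi_1-(1-j)\xi_0\}+(I-CC^+)\xi_0\Big).
\]
The matrix $CC^+$ is an orthogonal projection. For either $j$ and every $\vartheta$, the second component is thus a surjective linear function of $(\xi_0,\xi_1)$ with distribution $N(0,I_q)$. So the derivative of $T_j(\cdot,w_\infty)$ has full rank, and the distribution of $T_j(\Xi,w_\infty)$ does not depend on $j$. Lemma \ref{lem:tv}, Step 1, and \eqref{eq:Psi} now prove Theorem \ref{thm:multi}(a).

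For Theorem \ref{thm:lower}(b), choose a density supported in $\Theta$. By part (a), the average power under the alternative mixture is at most $\alpha+o(1)$. That mixture assigns probability $\Pp(\chi^2_1\ge c)$ to the event $F_nC^2t^2\ge c$, and the bound follows. \qed

\section{Proof of Theorems \ref{thm:sharp} and \ref{thm:multi}(b) and Proposition \ref{prop:full}}\label{app:sharp}

Theorem \ref{thm:sharp} is the case $p=q=1$ of Theorem \ref{thm:multi}(b), with $\tau=\Pp(\eta\chi^2_1\ge c)$. For a nonzero positive semidefinite $\Gamma$, the distribution function of $\xi'\Gamma\xi$ is continuous, and it is strictly increasing on $(0,\infty)$. Its $1-\tau$ quantile $Q_\tau(\Gamma)$ is therefore continuous in $\Gamma$ and strictly decreasing in $\tau$.

\medskip\noindent\emph{Step 1: The upper bound on power.} Let $\phi$ be $\sqrt\eta$ times the vector of $p$ orthonormal functions in Assumption \ref{ass:series}, so that $\Phi=\eta I$. Draw $\vartheta$ from a density supported on the set where $|A^{-1}\rho|<1$ and the smallest eigenvalue of $C'C$ lies in $(1,2)$. Under $P^0_\vartheta$,
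\[
\Sigma=A^2,\qquad \Var(\E[W\mid Z])=\eta\Sigma,\qquad \Gamma=(F_nC'C)^{-1}.
\]
Assumption \ref{ass:mom} holds if $\bar B$ exceeds a constant that depends only on $B$ and $p$. Hence $P^0_\vartheta\in\mathcal N_n$.

Fix $(\vartheta,\xi_1)$ and let $t=F_n^{-1/2}C^+\xi_1$, which tends to zero. Under $P^1_{\vartheta,t}$, Assumption \ref{ass:mom} holds for large $n$, and $F_n\Gamma\to(C'C)^{-1}$. The first stage is linear, so $R^2=\eta|t|^2/(1+\eta|t|^2)$ and $F_nR^2\to\eta|C^+\xi_1|^2$. Given $C$, the variables $|C^+\xi_1|^2$ and $\xi'(C'C)^{-1}\xi$ have the same distribution. Thus $\tau(P^1_{\vartheta,t})$ converges to a uniform random variable, and the alternative mixture assigns probability $\tau+o(1)$ to $\mathcal A_n^\tau$. By Theorem \ref{thm:multi}(a), every residual-based test with asymptotic level $\alpha$ satisfies
\[
(\tau+o(1))\inf_{P\in\mathcal A_n^\tau}\E_P[\psi_n]\le\alpha+o(1).
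\]

\medskip\noindent\emph{Step 2: The estimators.} Take any sequence of distributions that satisfy Assumption \ref{ass:mom} and $F(P)\ge F_n$. By invariance, we may normalize $\beta_0=0$, $\beta_1=0$, $\E[X]=0$, $\Var(U)=1$, and $\Sigma=I$. Write $\Pi=HD$, where $H$ is $q\times p$ with $H'H=I$ and $D$ is invertible. Put $G=(\sqrt nD)^{-1}$ and $J=\E[U^2ZZ']$. Then $\Gamma=GH'JHG'$ and $I/\bar B\le J\le B^2I$, so $\|G\|^2$ is of exact order $1/F(P)\to0$. Passing to a subsequence, assume that $H$, $J$, and $\sqrt{F(P)}\,G$ converge, and let $\Gamma_\infty=\lim F(P)\Gamma$.

Since $\zeta(\tilde{\bX})=O_p(1)$, the estimated first stage is
\[
\Pi+\zeta(\tilde{\bX})/\sqrt n=\{H+\zeta(\tilde{\bX})G\}D=\{H+o_p(1)\}D .
\]
Hence $\hat\beta_1=G\{H'\zeta(\bU)+o_p(1)\}$. Lyapunov's central limit theorem gives
\begin{equation}\label{eq:clt}
F(P)\,|\hat\beta_1|^2\ \Rightarrow\ \xi'\Gamma_\infty\xi .
\end{equation}
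Also $\Pi\hat\beta_1=O_p(n^{-1/2})$ and $\hat\beta_0=O_p(n^{-1/2})$, so $\|\hat u-\bU\|_n=o_p(1)$. Because $Z$ is bounded and the fourth moments of $U$ and $\tilde X$ are bounded, it follows that $\hat\sigma\to_p1$, $\hat\Sigma\to_pI$, and $\hat\Omega=G\{H'JH+o_p(1)\}G'$. Therefore $F(P)\hat\Gamma\to_p\Gamma_\infty$.

\medskip\noindent\emph{Step 3: The series regression.} Let $\mathbf Q$ be the sample projection matrix on the series terms, and let $\mathbf p(z)$ be an orthonormal basis of $\mathcal S_n$. Assumption \ref{ass:series} gives $|\mathbf p(z)|^2\le BK_n$. The expected squared Frobenius distance between the sample Gram matrix of $\mathbf p$ and $I$ is then at most $BK_n^2/n\to0$. So sample and population norms are asymptotically equal, in ratio, uniformly on $\mathcal S_n$.

If $e$ is a random variable orthogonal to $\mathcal S_n$, then $\E|n^{-1}\sum_i\mathbf p(Z_i)e_i|^2\le BK_n\E[e^2]/n$. Apply this to $U-\operatorname{Proj}_nU$ and to $X-\operatorname{Proj}_nX=\tilde X-\operatorname{Proj}_n\tilde X$. Uniformly over $b_0\in\mathbb R$ and $|b|\le2$, we obtain
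\begin{equation}\label{eq:proj}
\|\mathbf Q(\bY-\mathbf 1b_0-\bX b)\|_n=(1+o_p(1))\,\big\|\operatorname{Proj}_n[Y-b_0-b'X]\big\|_{L^2}+O_p\big(\sqrt{K_n/n}\big).
\end{equation}
Recall that $\sqrt{K_n/n}=o(d_n)$.

\medskip\noindent\emph{Step 4: Size.} Let $P\in\mathcal N_n$. Then $\operatorname{Proj}_nU=0$ and
\[
\Var(\operatorname{Proj}_n\tilde X)\le\Var(\E[\tilde X\mid Z])=\Var(\E[W\mid Z])\le\eta I .
\]
At $(b_0,b)=(\hat\beta_0,\hat\beta_1)$, the population norm in \eqref{eq:proj} is thus at most $\sqrt\eta\,|\hat\beta_1|+O_p(n^{-1/2})$. With probability tending to one,
\[
(\hat R-d_n)_+^2\le(\eta+o_p(1))|\hat\beta_1|^2 .
\]
For $\tau'\in(0,1)$, the event $\hat\tau\le\tau'$ is the event $(\hat R-d_n)_+^2\ge\eta Q_{\tau'}(\hat\Gamma)$. By \eqref{eq:clt} and $F(P)\hat\Gamma\to_p\Gamma_\infty$, its probability is at most $\tau'+o(1)$. The sequence of distributions was arbitrary, so this holds uniformly over $\mathcal N_n$.

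\medskip\noindent\emph{Step 5: Power.} Let $P\in\mathcal A_n^\tau$. The population norm in \eqref{eq:proj} is at least $R(P)$ for every $(b_0,b)$. Since $F(P)d_n^2\le2F_nd_n^2\to0$ and $R^2(P)\ge\eta Q_\tau(\Gamma)$,
\[
F(P)(\hat R-d_n)_+^2\ \ge\ \eta Q_\tau(\Gamma_\infty)-o_p(1).
\]
For every $\tau'>\tau$, the event $\hat\tau\le\tau'$ therefore has probability tending to one, uniformly over $\mathcal A_n^\tau$. Taking $\tau'=\alpha$ proves the claims about the test $\hat\tau\le\alpha$. If $\tau\ge\alpha$, take $\tau'\in(\tau,1)$ and reject with probability $\alpha/\tau'$ when $\hat\tau\le\tau'$. By Step 4, this test has asymptotic level $\alpha$, and its guaranteed power tends to $\alpha/\tau'$. Letting $\tau'\downarrow\tau$ completes the proof of the theorems.

\medskip\noindent\emph{Step 6: Proposition \ref{prop:full}.} By Step 2, with probability tending to one, the set of $b$ over which $\tilde R$ is minimized contains $0$ and lies in $\{|b|\le2\}$. Under the null, \eqref{eq:proj} at $(b_0,b)=(0,0)$ gives $\tilde R=O_p(\sqrt{K_n/n})=o_p(d_n)$. If $R(P)\ge2d_n$, then \eqref{eq:proj} gives $\tilde R\ge(2-o_p(1))d_n$. Finally, on $\mathcal A_n(c)$ we have $R^2(P)\ge c/(2F_n)\ge4d_n^2$ for large $n$. \qed

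\section{Proof of Theorem \ref{thm:size}}\label{app:size}

Write $k=k_{1-\alpha}$, so that $k^2/(2\log K)\to1$. Let $g_1,\dots,g_K$ be independent standard normals. By Mills' ratio,
\begin{equation}\label{eq:gumbel}
\Pp\Big(\max_{\ell\le K'}|g_\ell|>k+x_n\Big)\to\alpha\qquad\text{if } kx_n\to0 \text{ and } K'/K\to1 .
\end{equation}
Since $K\log K=o(n)$, Chernoff's bound gives $\max_\ell|n_\ell K/n-1|\to_p0$.

\medskip\noindent\emph{Step 1: Reduction to a normal sequence model.} Take any sequence $P\in\mathcal G_n$. Use the formulas in Step 1 of Appendix \ref{app:lower}, with $F(P)$ in place of $F_n$ and $|C|=1$. They give $|v|\to_p1$ and $\hat h\Rightarrow N(0,1)$. Since $p=q$, we have $\hat u=M\hat u$. By \eqref{eq:resid}, $\hat u$ is proportional to
\[
M\be^*+F(P)^{-1/2}\hat h\,M\bphi,
\]
where $\be^*$ can be taken to be a standard normal vector independent of $(\bZ,\hat h)$.

Let $g_\ell$ be $\sqrt{n_\ell}$ times the mean of $\be^*$ in cell $\ell$. Let $\theta_\ell$ be $\sqrt{n_\ell}$ times the value of $F(P)^{-1/2}\hat hM\bphi$ in that cell. The $g_\ell$ are independent standard normals, independent of $\theta$. The entries of $(I-M)\be^*$ are uniformly $O_p(n^{-1/2})$, so they change the numerators of the statistics by $O_p(K^{-1/2})$. The cell standard deviations are those of $\be^*$, and they are uniformly $1+O_p(\sqrt{K\log K/n})=1+o_p(k^{-2})$. Hence there is a sequence $x_n=o(1/k)$ such that, with probability tending to one, the test rejects if $\max_\ell|g_\ell+\theta_\ell|>k+x_n$ and accepts if $\max_\ell|g_\ell+\theta_\ell|\le k-x_n$.

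\medskip\noindent\emph{Step 2: Upper bound on size.} Fix $\gamma\in(0,1)$ and condition on a value of $\theta$ with $|\theta|\le(1-\gamma)k$. At most $k^6$ cells have $|\theta_\ell|>k^{-2}$. For large $n$, each of them crosses $k-x_n$ with probability at most $2e^{-\gamma^2k^2/8}$, so their total contribution is $o(1)$. By \eqref{eq:gumbel}, the remaining cells contribute at most $\alpha+o(1)$. Moreover,
\[
|\theta|^2=\frac{\hat h^2\,n\|M\bphi\|_n^2}{F(P)}\le(1+o_p(1))\frac{\hat h^2\eta n}{F_n}=(1+o_p(1))\frac{k^2\hat h^2}{\kappa_n}.
\]
The rejection probability is therefore at most $\alpha+(1-\alpha)\Pp(\chi^2_1>(1-\gamma)^2\kappa)+o(1)$. Let $\gamma\downarrow0$.

\medskip\noindent\emph{Step 3: Lower bound on size.} Take $\phi=\phi^\star$, $C=1$, and $\rho=0$. Then $M\bphi$ is $\sqrt{\eta K}(1+o(1))$ times $M$ applied to the indicator of cell 1. The fitted values of that indicator on $(\mathbf 1,\bZ)$ are uniformly $O_p(1/K)$. Hence
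\[
\theta_1^2=(1+o_p(1))\frac{k^2\hat h^2}{\kappa_n},\qquad \max_{\ell\ge2}|\theta_\ell|=O_p(|\theta_1|/K).
\]
On the event $|\theta_1|>(1+\gamma)k$, the first cell leads to rejection with probability tending to one. On its complement, the other cells are shifted by $O_p(k/K)=o_p(1/k)$, and by \eqref{eq:gumbel} they lead to rejection with probability $\alpha+o(1)$. The rejection probability is therefore at least $\alpha+(1-\alpha)\Pp(\chi^2_1>(1+\gamma)^2\kappa)-o(1)$. Letting $\gamma\downarrow0$ gives the limit in part (a).

\medskip\noindent\emph{Step 4: Peaks.} Under $P^1_{\vartheta,t_n}$ with $t_n\to0$, the formulas leading to \eqref{eq:resid} hold with $t_n$ in place of $\delta C^+\xi_1$, and $|v|\to_p1$. The calculations in Steps 1 and 3 give $\theta_1^2=(1+o_p(1))n\eta t_n^2=(1+o_p(1))nR^2$. So the test \eqref{eq:sup} detects peaks, which completes part (a).

For part (b), we may assume $\kappa<\infty$. Apply Theorem \ref{thm:lower}(a) with $\phi=\phi^\star$, for which $\E[\phi^4]\le K=o(n)$. Use a density supported on the set where $1<C<1+\gamma$ and $|\rho|<BA$, so that the null models lie in $\mathcal G_n$. With $t=\xi_1/(C\sqrt{F_n})$, we have
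\[
\frac{nR^2}{2\log K}=(1+o(1))\frac{\xi_1^2}{C^2\kappa_n}.
\]
If a test detects peaks, its power thus tends to one for every $(\vartheta,\xi_1)$ with $\xi_1^2>(1+\gamma)^2\kappa$. By Fatou's lemma, its average power is at least $\Pp(\chi^2_1>(1+\gamma)^2\kappa)-o(1)$. By Theorem \ref{thm:lower}(a), so is its average rejection probability under the null models. Letting $\gamma\downarrow0$ completes the proof. \qed

\end{document}
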